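# Sparse Boosting and the Nonnegative Garrote beyond Orthogonal Designs

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bühlmann and Yu proved that, in an orthonormal linear model, boosting a penalized squared error (MS-L₂Boosting, or sparse boosting) reproduces the nonnegative garrote, while L₂Boosting reproduces soft-thresholding. We extend both results to non-orthogonal designs. For every design of full column rank, we determine up to an absolute constant the largest possible distance between a boosting coefficient and the thresholded least squares coefficient. We then prove equivalence in mean square to the garrote and the Lasso under a spectral condition on the Gram matrix. Finally, we consider normalized Gaussian designs with $p\ge n$ predictors, $s$ of them effective. If the signal-to-noise ratio is bounded and $s\log p=o(n)$, MS-L₂Boosting with small steps is asymptotically equivalent to the garrote in a $p$-dimensional orthonormal model. The squared discrepancy is of smaller order than the risk of least squares on the true support.

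## 1 Introduction

L₂Boosting (Friedman, 2001) with componentwise least squares is a damped form of matching pursuit (Mallat and Zhang, 1993). Bühlmann and Yu (2005, 2006) introduced a sparser variant, MS-L₂Boosting, which penalizes the trace of the boosting operator in each step. Their main theorem identifies it with the nonnegative garrote of Breiman (1995), up to an error of the order of the step-size. A companion theorem identifies L₂Boosting with the Lasso (Tibshirani, 1996). Both assume an exactly orthonormal design.

Much has since been learned about unpenalized boosting with correlated predictors. Infinitesimal forward stagewise regression follows the Lasso under a positive cone condition (Efron et al., 2004), which amounts to diagonal dominance of the inverse Gram matrix (Duan et al., 2012). In general it follows a monotone version of the Lasso (Hastie et al., 2007). Consistency, computational guarantees and rates are studied by Bühlmann (2006), Freund et al. (2017), Luo et al. (2016) and Su et al. (2026). Vogt (2018) shows that L₂Boosting can fail where the Lasso succeeds. Fu et al. (2026) propose another stagewise method aimed at greater sparsity.

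For MS-L₂Boosting, we know of no equivalence theorem beyond the orthonormal case. Without orthogonality the hat matrices do not commute, so the penalty for a step depends on the entire ordered sequence of earlier selections.

This paper makes three contributions.

1. For every design of full column rank, we give matching upper and lower bounds for the error of the thresholding formula (Theorem 1).
2. We prove mean square equivalence to the garrote and the Lasso, measuring non-orthogonality only in spectral norm (Theorem 2).
3. We carry the equivalence over to random designs with many more predictors than observations (Theorem 3).

All three rest on a bound for the trace penalty which is of second order in the correlations and holds for every sequence of selections (Proposition 1).

## 2 L₂Boosting and MS-L₂Boosting

### 2.1 The algorithms

Let $Y\in\mathbb R^n$, and let $X$ have columns $x_1,\dots,x_p$ of unit length. Write $G=X^TX$ and $\mathcal H_j=x_jx_j^T$. We use $\|\cdot\|$ for the Euclidean and spectral norms. Fix a step-size $0<\nu\le1/2$.

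A sequence of selectors $j_0,j_1,\dots$ defines residual and boosting operators
$$R_0=I,\qquad R_{m+1}=(I-\nu\mathcal H_{j_m})R_m,\qquad \mathcal B_m=I-R_m .$$
Put
$$c(m)=X^TR_mY,\qquad W(m)=X^TR_mX,\qquad w_j(m)=W_{jj}(m).$$
Starting from $\hat\beta^{(0)}=0$, step $m$ adds $\nu c_{j_m}(m)$ to coefficient $j_m$, so that $X\hat\beta^{(m)}=\mathcal B_mY$. The FPE criterion is
$$\Phi_m=\|R_mY\|^2+\gamma\,\mathrm{trace}(\mathcal B_m).$$
Selecting $j$ lowers it by $\nu(2-\nu)q_j(m)$, where
$$q_j(m)=c_j(m)^2-\lambda w_j(m),\qquad \lambda=\gamma/(2-\nu).$$
The algorithm takes for $j_m$ the smallest index attaining $q(m)=\max_jq_j(m)$. Its stopping iteration is
$$\hat m=\inf\{m\ge0:\ q(m)\le\kappa\}.$$
Given a threshold $\tau>0$, we treat two cases together. Each has a threshold function $g$, with $g(0)=0$, which acts componentwise on vectors.

| | $\lambda$ | $\kappa$ | $g(z)$ |
|---|---|---|---|
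| MS-L₂Boosting | $\tau^2$ | $0$ | $z(1-\tau^2/z^2)_+$ (garrote) |
| L₂Boosting | $0$ | $\tau^2$ | $z(1-\tau/\lvert z\rvert)_+$ (soft) |

Thus MS-L₂Boosting stops when no step improves $\Phi$.

This is the algorithm analyzed in formulas (26) and (27) of Bühlmann and Yu (2005). Their displayed Step 2 omits $\nu$ from the candidate step and so maximizes $c_j^2-\gamma w_j$. Read literally, that rule does not give the garrote. To see this, take $X=I_2$, $Y_1^2=4\gamma$ and $Y_2^2=3\gamma/4$. The first score has the form $4\gamma u^2-\gamma u\ge-\gamma/16$, and the second is $-\gamma/4$. Variable 2 is never selected, although the garrote with $\tau^2=\gamma/2$ retains it.

### 2.2 Degrees of freedom for correlated predictors

Until section 4, $X$ has full column rank and $b=G^{-1}X^TY$. Let $\rho_j$ be the length of the projection of $x_j$ onto the span of the other columns, and put
$$u_j(m)=(1-\nu)^{\#\{l<m:\ j_l=j\}}.$$
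For an orthonormal design, $w_j=u_j$.

**Proposition 1.** *For every sequence of selectors and all $m$ and $j$,*
$$|w_j(m)-u_j(m)|\le5\rho_j^2,\qquad \Big|\mathrm{trace}(\mathcal B_m)-\sum_k(1-u_k(m))\Big|\le\sum_k\frac{4\rho_k^2}{1-\rho_k^2}.$$
*The off-diagonal parts of row $j$ and of column $j$ of $W(m)$ each have norm at most $2\rho_j\|G\|^{1/2}$.*

All proofs are collected in section 6. The bounds do not grow with $m$: the effects of non-commutativity do not accumulate.

## 3 MS-L₂Boosting and nonnegative garrote in the non-orthogonal case

### 3.1 Arbitrary designs of full rank

Define
$$\chi_j=\sum_{k=1}^p|(G^{-1}-I)_{jk}|.$$

**Theorem 1.** *For either algorithm, let $\hat\beta=\hat\beta^{(\hat m)}$, or any limit point of the iterates if $\hat m=\infty$. There is an absolute constant $C$ such that, for every design of full column rank, every $\tau>0$, every $0<\nu\le1/2$ and every $j$,*
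$$\tfrac13\,\tau(\chi_j+\nu)\ \le\ \sup_{Y\in\mathbb R^n}|\hat\beta_j-g(b_j)|\ \le\ C\tau(\chi_j+\nu).$$

For $G=I$, this gives the error of order $\tau\nu$ implied by the theorems of Bühlmann and Yu. The lower bound shows that the thresholding formula becomes exact as $\nu\to0$, uniformly in $Y$, only for orthonormal designs.

The upper bound involves neither the dimension nor the size of the signal. For example, $G_{jk}=r^{|j-k|}$ gives $\chi_j\le2|r|/(1-|r|)$ for every $p$. Only row $j$ of $G^{-1}$ enters, so the other predictors may be almost collinear among themselves.

### 3.2 A spectral condition

For random designs, $\chi_j$ is typically of order $p/\sqrt n$, whereas
$$\delta=\|G-I\|$$
is of order $\sqrt{p/n}$. We therefore want a bound in terms of $\delta$.

We also compare boosting with the penalized estimator $\tilde\beta$ for the actual design. For MS-L₂Boosting this is the garrote $\tilde\beta_j=a_jb_j$, where the $a_j\ge0$ minimize $\|Y-X\tilde\beta\|^2+2\tau^2\sum_ja_j$. For L₂Boosting it is the Lasso, which minimizes $\|Y-X\beta\|^2+2\tau\|\beta\|_1$.

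**Theorem 2.** *There is an absolute constant $C$ with the following property. Put $T=1+\log(1+\|b\|^2/(p\tau^2))$. Suppose that the step-size and the maximal number of iterations $M$ satisfy*
$$\delta^2+p\sqrt\nu\le1/C,\qquad M\ge Cp\nu^{-1}\big(T+\log(1/\nu)\big).$$
*Then, for either algorithm, $\hat\beta=\hat\beta^{(\hat m\wedge M)}$ satisfies*
$$\frac1p\|\hat\beta-g(b)\|^2+\frac1p\|\hat\beta-\tilde\beta\|^2\le C\tau^2\big(\delta^2T+p\sqrt\nu\big).$$
*For MS-L₂Boosting, the bound also holds at any global minimizer of $\Phi_m$ over $0\le m\le M$.*

The order $\delta^2$ for the distance to the garrote cannot be improved. Let $G$ consist of $2\times2$ diagonal blocks with correlation $-\delta$, where $\delta\le1/2$, and let $X^TY=\tau(1,\dots,1)^T$. Then $T\le2$ and $\hat m=0$, but every garrote coefficient equals $\tau\delta/(1-\delta)$.

Deleting columns which are never selected does not change a run. The upper bounds for $\hat\beta^{(\hat m)}$ and $\hat\beta^{(\hat m\wedge M)}$ therefore also apply when $p>n$, with $X$ replaced by any submatrix of full column rank that contains the selected columns.

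## 4 High-dimensional linear models

Consider
$$Y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,\sigma^2I),\qquad p\ge n\to\infty. \tag{1}$$
The columns of $X$ are independent standard Gaussian vectors normalized to unit length, and are independent of $\varepsilon$. The vector $\beta$ is nonrandom, with support $S$ of size $s\ge1$. For fixed $a,K>0$, let the tuning parameters satisfy
$$\tau^2=(2+a)\sigma^2\log p,\qquad \nu\le n^{-2},\qquad n/\nu\le M\le p^K. \tag{2}$$
One admissible choice is $\nu=n^{-2}$ and $M=n^3$.

**Theorem 3.** *Assume (1), (2) and*
$$\Delta_n=\frac{s\log p}{n}\Big(1+\log\Big(1+\frac{\|\beta\|^2}{s\tau^2}\Big)\Big)\to0 .$$
*For either algorithm, let $\hat\beta=\hat\beta^{(\hat m\wedge M)}$. With probability tending to one, no variable outside $S$ is selected. Moreover, on an extension of the probability space there is a vector $Z\sim\mathcal N_p(\beta,\sigma^2I)$ with*
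$$\|\hat\beta-g(Z)\|^2=O_P(s\sigma^2\Delta_n)=o_P(s\sigma^2).$$

If the signal-to-noise ratio $\|\beta\|^2/(n\sigma^2)$ is bounded, then $\Delta_n\to0$ is equivalent to $s\log p=o(n)$. No lower bound on the nonzero coefficients is needed.

**Corollary 1.** *In the setting of Theorem 3, both algorithms satisfy*
$$\|\hat\beta-\beta\|^2\le(2+a+o_P(1))\,s\sigma^2\log p.$$
*If also $s\to\infty$ and $\min_{j\in S}|\beta_j|/(\sigma\log p)\to\infty$, then*
$$\|\hat\beta-\beta\|^2=\begin{cases}(1+o_P(1))\,s\sigma^2&\text{for MS-}L_2\text{Boosting},\\ (2+a+o_P(1))\,s\sigma^2\log p&\text{for }L_2\text{Boosting}.\end{cases}$$

For strong signals, MS-L₂Boosting is thus as efficient as least squares on the true support. It gains a factor of order $\log p$ over L₂Boosting with the same threshold. For comparison, the minimax loss under Gaussian designs is asymptotically $2s\sigma^2\log(p/s)$ (Su and Candès, 2016).

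Related properties are known for other estimators. Javanmard and Montanari (2018) reduce regression to a sequence model by debiasing the Lasso, and Ndaoud (2020) attains minimax and oracle rates by iterative thresholding. The new point here is that sparse boosting has these properties without a pilot estimator or refitting.

## 5 Conclusions

The correspondence between MS-L₂Boosting and the garrote is stable under correlation. Its worst-case coordinatewise error has exact order $\tau(\chi_j+\nu)$, its mean square error is controlled by the spectrum, and it persists in sparse models with $p\gg n$.

We have not shown that the factor $T$ in Theorem 2 is necessary. The step-sizes in Theorems 2 and 3 are much smaller than those used in practice, although Theorem 1 has no such restriction. Like the original equivalence, our results concern the FPE criterion and do not cover data-dependent penalties such as gMDL.

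## 6 Proofs

Throughout, $C$ denotes an absolute constant whose value may change. Every $R_m$ is a contraction, so $|W_{jk}(m)|\le1$ and $\mathrm{trace}(\mathcal B_m)\ge0$.

**Proof of Proposition 1.** Fix $j$ and write $x_j=v+z$, where $v$ is the projection onto the span of the other columns. Put $\rho=\|v\|$ and $u=u_j(m)$, and define
$$f_m=R_mx_j-uz,\qquad f_0=v.$$
A step on $k\ne j$ gives $f_{m+1}=(I-\nu\mathcal H_k)f_m$. A step on $j$ gives
$$f_{m+1}=(I-\nu\mathcal H_j)f_m+\nu u(I-\mathcal H_j)z.$$
Here $\|(I-\mathcal H_j)z\|=\|(I-\mathcal H_j)v\|\le\rho$, and the sum of $\nu u$ over all steps on $j$ is at most one. Hence $\|f_m\|\le2\rho$.

For $k\ne j$ we have $W_{kj}=x_k^Tf_m$, which proves the column bound. The row bound follows because $R_m^T$ is the residual operator of the reversed sequence.

Let $\phi_j=z^TR_mx_j$. Then $|w_j-\phi_j|=|v^Tf_m|\le2\rho^2$. Initially $\phi_j=1-\rho^2$. It changes only at steps on $j$, where it becomes
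$$\phi_j-\nu(1-\rho^2)w_j=(1-\nu)\phi_j+\nu(\phi_j-w_j+\rho^2w_j).$$
The last bracket is at most $3\rho^2$ in absolute value. By induction $|\phi_j-u_j|\le3\rho^2$, and so $|w_j-u_j|\le5\rho^2$.

The range of $\mathcal B_m$ lies in the column space of $X$. In that space, $z/(1-\rho^2)$ is the $j$th vector of the basis dual to $x_1,\dots,x_p$. Therefore
$$\mathrm{trace}(\mathcal B_m)=\sum_j\Big(1-\frac{\phi_j}{1-\rho_j^2}\Big),$$
which gives the trace bound. □

For Theorems 1 and 2, we rescale $Y$ so that $\tau=1$. Then $(\lambda,\kappa)$ is $(1,0)$ or $(0,1)$. Put
$$e(m)=b-\hat\beta^{(m)},\qquad \xi(m)=(G-I)e(m),\qquad L(m)=\max(1,\|c(m)\|_\infty).$$
Note that $c=Ge=e+\xi$ and $\big|\|c\|_\infty^2-q\big|\le\lambda$.

The first lemma is a perturbed version of the one-coordinate calculation of Bühlmann and Yu (2005).

**Lemma 1.** *Let $0\le h\le1$. Suppose that $q(m)>\kappa$ for $m<m_*$ and $q(m_*)\le\kappa+h^2$. Put $\eta_j=\max_{m\le m_*}|\xi_j(m)|/L(m)$. Then*
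$$|\hat\beta_j^{(m_*)}-g(b_j)|\le C(\eta_j+\rho_j+\nu+h).$$

*Proof.* Let $\omega=\eta_j+\rho_j+\nu+h$. By symmetry, assume $b_j\ge0$. We must compare $e_j(m_*)$ with $\psi=b_j-g(b_j)$. This equals $\min(b_j,1/b_j)$ for the garrote and $\min(b_j,1)$ for soft-thresholding. Since $L(m_*)\le\sqrt2$, we have $|e_j(m_*)|\le\sqrt2(1+\omega)$. We may thus assume that $\omega$ is smaller than a suitable absolute constant.

When $j$ is selected, $\|c\|_\infty^2\le c_j^2+2$. Hence $|\xi_j|\le\omega(|e_j|+|\xi_j|+2)$, which implies
$$|\xi_j|\le\alpha(1+|e_j|),\qquad\alpha=4\omega. \tag{3}$$
Suppose $j$ is selected $N$ times before $m_*$. Let $a_i$ be the value of $e_j$ after $i$ selections, and let $v_i=(1-\nu)^i$. Then $a_0=b_j$ and
$$|a_{i+1}-(1-\nu)a_i|\le\nu\alpha(1+|a_i|). \tag{4}$$
For small $\alpha$, we have $1-\nu-\nu\alpha\ge(1-\nu)^{1+2\alpha}$ and $1-\nu+\nu\alpha\le(1-\nu)^{1-2\alpha}$. The map $x\mapsto(1-\nu)x-\nu\alpha(1+|x|)$ is increasing. Induction in (4) therefore gives
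$$a_i\ge v_i^{1+2\alpha}b_j-2\alpha,\qquad |a_i|\le v_i^{1-2\alpha}b_j+2\alpha. \tag{5}$$

Put $t_i=(\kappa+\lambda v_i)^{1/2}\le1$. The condition at $m_*$ and Proposition 1 give $c_j(m_*)^2\le t_N^2+6\omega^2$, so
$$|a_N|\le t_N+C\omega. \tag{6}$$
If $N=0$, this says $b_j\le1+C\omega$, and the claim follows.

Let $N\ge1$. At selection number $i+1$ we have $c_j^2>t_i^2-5\omega^2$. Using (3) for $i<N$, and then (4) for $i=N$, we obtain
$$|a_i|\ge t_i-C\omega\qquad(0\le i\le N). \tag{7}$$
In particular $b_j\ge1-C\omega$. Since $a_N\ge-2\alpha$, (6) and (7) give $|a_N-t_N|\le C\omega$. For L₂Boosting, $t_N=1$ and the proof is complete.

For MS-L₂Boosting, $|\psi-1/b_j|\le C\omega$, so it remains to compare $t_N$ with $1/b_j$. Now $v_i=t_i^2$. By (5)–(7), there is an absolute constant $C_1\ge1$ with
$$t_N^{2+4\alpha}b_j\le t_N+C_1\omega,\qquad t_i^{2-4\alpha}b_j\ge t_i-C_1\omega\quad(i\le N).$$
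We use that $|t^{1\pm4\alpha}-t|\le C\omega$ on $(0,1]$. The first inequality yields
$$1/b_j\ge t_N^{1+4\alpha}(1-C_1\omega/t_N)\ge t_N-C\omega.$$
In the second, take the largest $i\le N$ with $t_i\ge2C_1\omega$, which exists because $t_0=1$. Then $t_i\le t_N+4C_1\omega$ and $t_i^{-4\alpha}\le\omega^{-16\omega}\le2$. Thus
$$1/b_j\le t_i^{1-4\alpha}(1+2C_1\omega/t_i)\le t_N+C\omega.\qquad\square$$

**Proof of Theorem 1.** Since $\xi=(I-G^{-1})c$, we have $\eta_j\le\chi_j$. The projection of $x_j$ onto the other columns is $-\sum_{k\ne j}x_k(G^{-1})_{jk}/(G^{-1})_{jj}$, and $(G^{-1})_{jj}\ge1$. Hence $\rho_j\le\chi_j$.

If $\hat m<\infty$, Lemma 1 with $h=0$ gives the upper bound. Otherwise the $q(m)$ are positive, and they are summable because $\Phi_m\ge0$. For any $h\in(0,1]$, Lemma 1 then applies at all large $m_*$. This gives the bound for limit points.

For the lower bound, note that $c(0)=X^TY$ can be any vector. First choose $c_k(0)\in\{-1,1\}$ with $(G^{-1})_{jk}c_k(0)\ge0$ for all $k$. Then $\hat m=0$ and $b_j=1+\chi_j$, so the error is $g(b_j)\ge\chi_j$.

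Next take $c_j(0)=t$ and all other entries zero. For $t=1$, the estimate is zero. For $t$ slightly larger than one, the algorithm selects $j$. Afterwards
$$c_k^2\le(1-\nu)^2t^2<1-\nu\le w_k\qquad\text{for all }k,$$
so it stops with $\hat\beta_j=\nu t$. Since $g(b_j)$ is continuous in $t$, the supremum is at least $\nu/2$. Finally, $\max(\chi_j,\nu/2)\ge(\chi_j+\nu)/3$. □

For Theorem 2 we need to bound $\sum_j\eta_j^2$. The maxima defining the $\eta_j$ occur at different iterations, so a spectral bound at each fixed iteration does not suffice. We instead bound the Euclidean length of a subsampled boosting path.

Fix a sufficiently small absolute constant $\zeta>0$, and assume
$$0<h\le1,\qquad\delta\le h/10,\qquad\theta=\zeta h^2/p^2,\qquad\nu\le\zeta\theta h^2. \tag{8}$$
The off-diagonal part of each row of $G$ has norm at most $\delta$. Hence $\rho_j^2\le\delta^2/(1-\delta)$. By Proposition 1, the off-diagonal part of each row and column of $W$ has norm at most $3\delta$.

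**Lemma 2.** *Assume (8). Let $Q\ge h^2$ and $q(m')\le Q$. Let $m''$ be the first $m\ge m'$ with $q(m)\le(1-\theta)Q$, and put $\ell=\nu(m''-m')$. Then*
$$\ell\le16p\theta,\qquad\|e(m'')-e(m')\|^2\le32\theta Q\ell .$$
*For $m'\le m\le m''$, we also have $q(m)\le2Q$ and $\|e(m)-e(m')\|\le\sqrt Q$.*

*Proof.* The constants in this proof do not depend on $\zeta$. We may assume $m''>m'$. Take any integer $1\le N\le m''-m'$ with $l=\nu N\le17p\theta$. Put $A^2=Q+1\le2Q/h^2$. By (8),
$$plA^2\le34\zeta Q,\qquad\nu A^2\le2\zeta\theta Q. \tag{9}$$

Let bars denote values at $m'$, so that $\|\bar c\|_\infty\le A$. A step on $k$ subtracts $\nu G_{jk}c_k$ from $c_j$ and $\nu G_{ik}W_{kj}$ from $W_{ij}$. Throughout the $N$ steps following $m'$, we therefore have
$$\|c\|_\infty\le2A,\quad\|c-\bar c\|_\infty\le2lA,\quad|W_{ij}-\bar W_{ij}|\le l,\quad|q_j-\bar q_j|\le ClA^2. \tag{10}$$
Define
$$D=\mathrm{diag}(\bar c),\qquad\Gamma=2DGD-\lambda\,\mathrm{diag}(\bar w),\qquad F_{jk}=\lambda G_{jk}\bar W_{kj}1_{\{j\ne k\}}.$$
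By Cauchy–Schwarz, the matrix $|F|$ of absolute values has row and column sums at most $3\delta^2$. Its spectral norm is thus at most $3\delta^2$. By (10), a step on $k$ lowers $q_j$ by
$$\nu G_{jk}(2c_jc_k-\lambda W_{kj})-\nu^2G_{jk}^2c_k^2=\nu\big(\Gamma_{jk}-F_{jk}+O(lA^2)\big).$$

Let $t_j(m)$ be $\nu$ times the number of selections of $j$ in $[m',m)$, and put $t=t(m'+N)$. Then $l^2=\|t\|_1^2\le p\|t\|^2$. For $m'\le m<m'+N$, we have $q_{j_m}(m)>(1-\theta)Q$, and hence
$$\theta Q\ge\bar q_{j_m}-q_{j_m}(m)=\big((\Gamma-F)t(m)\big)_{j_m}+O(l^2A^2).$$
Multiply by $\nu$ and sum over $m$. The terms containing $F$ contribute at most $t^T|F|t$ in absolute value. Since $\Gamma$ is symmetric, step $m$ increases $t(m)^T\Gamma t(m)$ by $2\nu(\Gamma t(m))_{j_m}+\nu^2\Gamma_{j_mj_m}$. Consequently,
$$\tfrac12t^T\Gamma t\le\theta Ql+3\delta^2\|t\|^2+CA^2(l^3+\nu l)\le2\theta Ql+\tfrac18Q\|t\|^2,$$
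where the last step uses (8) and (9).

If $t_j>0$, then (9) and (10) give $\bar q_j\ge Q/2$, that is, $\lambda\bar w_j\le\bar c_j^2-Q/2$. So
$$t^T\Gamma t\ge(1-2\delta)\|Dt\|^2+\tfrac12Q\|t\|^2.$$
Combining the two bounds,
$$2\|Dt\|^2+Q\|t\|^2\le16\theta Ql. \tag{11}$$
Since $l^2\le p\|t\|^2$, this forces $l\le16p\theta$. If $\ell$ exceeded $16p\theta$, we could choose $N$ with $16p\theta<l\le17p\theta$, because $\nu\le p\theta$. Hence $\ell\le16p\theta$, and we may take $l=\ell$.

By (9) and (10),
$$\|e(m')-e(m'')-Dt\|\le2\ell A\|t\|\le\sqrt Q\,\|t\|.$$
Together with (11), this proves the displacement bound. The last two claims follow from $C\ell A^2\le Q$ and $2\ell A\le\sqrt Q$. □

**Proof of Theorem 2.** Take $h^2=100\delta^2+p\sqrt\nu/\zeta$. Then (8) holds if the constant in the theorem is large enough. We let the recursion continue beyond $\hat m$.

*Step 1 (the path down to a fixed level).* Put $Q_0=\kappa+\lambda h^2$ and $Q_i=Q_0(1-\theta)^{-i}$. Let $m_i$ be the first iteration with $q\le Q_i$, and put $m_*=m_0$. We have $m_i=0$ for large $i$.

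For $i\ge1$, Lemma 2 applies with $Q=Q_i$ to the block from $m_i$ to $m_{i-1}$. Write $\ell_i=\nu(m_{i-1}-m_i)$ and $d_i=e(m_{i-1})-e(m_i)$. Group the blocks into
$$I_0=\{i\ge1:Q_i\le4\},\qquad I_k=\{i:4^k<Q_i\le4^{k+1}\}\quad(k\ge1).$$
Lemma 2 gives $\|d_i\|\le C\theta\sqrt{pQ_i}$. Summing a geometric series,
$$\sum_{i\in I_k}\|d_i\|\le C2^k\sqrt p\qquad(k\ge0).$$

Let $k\ge1$, so that $|I_k|\le C/\theta$. Each step in a block $i\in I_k$ has
$$c_{j_m}^2\ge(1-\theta)Q_i-1\ge Q_i/2, \tag{12}$$
and lowers $\|Xe\|^2$ by at least $\nu Q_i/2$. Hence $\sum_{i\in I_k}Q_i\ell_i\le C\|b\|^2$. Lemma 2 and Cauchy–Schwarz now give
$$\sum_{i\in I_k}\|d_i\|\le C\|b\|,\qquad\sum_{i\in I_k}\ell_i\le C\min(p,4^{-k}\|b\|^2).$$
We also have $\sum_{i\in I_0}\ell_i\le Cp\log(2/h)$ and
$$\sum_{k\ge1}\min(p,4^{-k}\|b\|^2)\le CpT. \tag{13}$$
Since $h\ge\nu$, it follows that $\nu m_*\le Cp(T+\log(1/\nu))$. Thus $m_*\le M$.

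*Step 2 (the estimate at $m_*$).* Let $e^{[k]}$ be the value of $e$ at the start of the earliest block of $I_k$. There $\|c\|_\infty^2\le4^{k+1}+1$ and $\|Xe\|\le\|Xb\|$, so $\|e^{[k]}\|\le C\min(2^k\sqrt p,\|b\|)$. Define
$$V_{jk}=|((G-I)e^{[k]})_j|+\sum_{i\in I_k}|((G-I)d_i)_j|.$$
By the triangle inequality and Step 1,
$$\sum_jV_{j0}^2\le C\delta^2p,\qquad\sum_jV_{jk}^2\le C\delta^2\min(4^kp,\|b\|^2)\quad(k\ge1).$$

For $i\in I_k$ and $m_i\le m<m_{i-1}$, Lemma 2 gives $|\xi_j(m)|\le V_{jk}+\delta\sqrt{Q_i}$. Also $L(m)\ge\frac12\max(2^k,\sqrt{Q_i})$, by (12) if $k\ge1$ and trivially if $k=0$. Both inequalities hold at $m=m_*$ too, with $i=1$ and $k=0$. Therefore
$$\eta_j\le2\delta+2\sup_k2^{-k}V_{jk}.$$
By (13), $\sum_j\eta_j^2\le Cp\delta^2T$. Lemma 1 yields
$$\|\hat\beta^{(m_*)}-g(b)\|^2\le Cp(\delta^2T+h^2). \tag{14}$$
For L₂Boosting, $m_*=\hat m$, and we pass to Step 4.

*Step 3 (the remaining iterations of MS-L₂Boosting).* We first show that $q(m)\le3h^2$ for all $m\ge m_*$. If $q(m)\le h^2$, then $q(m+1)\le h^2+C\nu\le Q_1$ for small $\zeta$. By Lemma 2, $q$ then returns to a value at most $h^2$ without exceeding $2Q_1\le3h^2$. With Proposition 1, we conclude that
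$$c_j(m)^2\le u_j(m)+4h^2\qquad\text{for all }j\text{ and all }m\ge m_*. \tag{15}$$

The criterion decreases strictly up to $\hat m$, and $\hat m\wedge M\ge m_*$. So both stopping rules in the theorem choose an $m\ge m_*$ with $\Phi_m\le\Phi_{m_*}$. Fix such an $m$, and put
$$d=\hat\beta^{(m)}-\hat\beta^{(m_*)},\qquad y_j=\sqrt{u_j(m_*)},\qquad z_j=\sqrt{u_j(m)}.$$
The residual sum of squares changes by $d^TGd-2d^Tc(m_*)$, and $\gamma=2-\nu$. By (15) and the trace bound in Proposition 1, the inequality $\Phi_m\le\Phi_{m_*}$ implies
$$d^TGd\le\sum_j\big[2|d_j|(y_j+2h)-2(y_j^2-z_j^2)\big]+Cph^2. \tag{16}$$

We claim that each bracket is at most $d_j^2/2+8h|d_j|+2h^2$. Drop the index $j$. If $z\le h$, the claim follows from $2|d|y-2y^2\le d^2/2$.

Suppose $z>h$. By (15), a selection moves the coefficient by at most $\nu(\sqrt u+2h^2/\sqrt u)$. It lowers $\sqrt u$ by at least $\nu\sqrt u/2$, and raises $1/\sqrt u$ by at least $\nu/(2\sqrt u)$. Summing over the selections,
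$$|d|\le2(y-z)+4h^2(1/z-1/y)\le2(y-z)(1+2h/y).$$
Thus $0\le z\le y-r$, where $r=|d|y/(2y+4h)\le|d|/2$. It follows that
$$y^2-z^2\ge2yr-r^2\ge|d|(y-2h)-d^2/4,$$
which proves the claim.

Inserting the claim into (16) gives
$$(1/2-\delta)\|d\|^2\le8h\sqrt p\,\|d\|+Cph^2.$$
Hence $\|d\|^2\le Cph^2$, and (14) holds for $\hat\beta^{(m)}$ as well.

*Step 4 (the penalized estimator).* In both cases, $\tilde\beta$ minimizes $\frac12(\beta-b)^TG(\beta-b)+J(\beta)$ for a closed convex penalty $J$, which may depend on $b$. The proximal map of $J$ is nonexpansive, and
$$g(b)=\mathrm{prox}_J(b),\qquad\tilde\beta=\mathrm{prox}_J\big(b+(G-I)(b-\tilde\beta)\big).$$
Since $\|b-g(b)\|\le\sqrt p$, we get $\|\tilde\beta-g(b)\|\le\delta\sqrt p/(1-\delta)$. The theorem follows from the definition of $h$. □

**Proof of Theorem 3.** We use two standard facts.

- If $x$ is uniform on the unit sphere of $\mathbb R^n$ and $v$ is fixed, then $\mathbb P(|x^Tv|>t\|v\|)\le2\exp(-nt^2/2)$ (Ball, 1997).
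- All singular values of an $n\times s$ standard Gaussian matrix, $s\le n$, lie within $\sqrt s+t$ of $\sqrt n$ with probability at least $1-2\exp(-t^2/2)$ (Davidson and Szarek, 2001).

Following the decoupling idea of Tropp and Gilbert (2007), first run the algorithm on $X_S$ alone. Let $G,b,\delta,T,R_m,c,e,q$ refer to this restricted run, which is independent of the columns outside $S$. The column norms of a matrix lie between its extreme singular values, so the second fact gives $\delta=O_P(\sqrt{s/n})$.

Let $P$ be the projection onto the span of $X_S$. The residual is $(I-P)\varepsilon+X_Se(m)$. When $\delta\le1/2$,
$$\|X_Se(m)\|^2=c(m)^TG^{-1}c(m)\le2s\|c(m)\|_\infty^2.$$
Fix $\vartheta\in(0,1)$ with $\vartheta^2(2+a)>2$, and recall that $\|\varepsilon\|^2/(n\sigma^2)\to1$ in probability. Conditionally on $(X_S,\varepsilon)$, apply the first fact to $(I-P)\varepsilon$, to the vectors $X_Se(m)$, and to an orthonormal basis of the range of $P$. A union bound shows that, with probability tending to one, for all $k\notin S$ and $m\le M$,
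$$|x_k^T(I-P)\varepsilon|\le\vartheta\tau,\qquad|x_k^TX_Se(m)|^2\le\pi_n\|c(m)\|_\infty^2,\qquad\|Px_k\|^2\le\pi_n,$$
where $\pi_n=4(K+3)s\log(p)/n\to0$.

The operator $R_m$ fixes the orthogonal complement of the range of $P$, and maps that range contractively into itself. So $x_k^TR_mx_k\ge1-2\pi_n$. Also $\|c(m)\|_\infty^2\le\tau^2+(q(m)-\kappa)_+$. Using $(x+y)^2\le x^2/\vartheta+y^2/(1-\vartheta)$, we find that the score of any $k\notin S$ satisfies, for large $n$,
$$q_k(m)-\kappa\le-(1-\vartheta-o(1))\tau^2+\frac{\pi_n}{1-\vartheta}(q(m)-\kappa)_+<(q(m)-\kappa)_+ .$$
By induction, the full run makes the same selections as the restricted run and stops at the same iteration.

Now define
$$Z_S=\beta_S+G^{-1/2}X_S^T\varepsilon,$$
and complete $Z$ with new independent $\mathcal N(0,\sigma^2)$ coordinates. Then $Z\sim\mathcal N_p(\beta,\sigma^2I)$, and $g(Z)$ vanishes outside $S$ with probability tending to one. Since $b-\beta_S=G^{-1/2}(Z_S-\beta_S)$,
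$$\|b-Z_S\|^2=O_P(\sigma^2s^2/n),\qquad\|b\|^2\le2\|\beta\|^2+O_P(s\sigma^2).$$
The second bound shows that $Ts\log(p)/n\le C\Delta_n$ with probability tending to one. By (2), $s\sqrt\nu\le s/n$ and $s\log(1/\nu)\le Ks\log p=o(n)$. The hypotheses of Theorem 2 therefore hold for $X_S$ with probability tending to one, and
$$\|\hat\beta_S-g(b)\|^2\le Cs\tau^2(\delta^2T+s/n)=O_P(s\sigma^2\Delta_n).$$
Since $g$ is 2-Lipschitz, we may replace $b$ by $Z_S$. □

**Proof of Corollary 1.** By Theorem 3, it suffices to consider $g(Z_S)$. The first claim follows from $|g(z)-z|\le\tau$ and $\|Z_S-\beta_S\|^2=O_P(s\sigma^2)$.

Under the additional assumptions, $\|Z_S-\beta_S\|^2=(1+o_P(1))s\sigma^2$, and $\min_{j\in S}|Z_j|/(\sigma\log p)\to\infty$ in probability. For the garrote, $|g(Z_j)-Z_j|\le\tau^2/|Z_j|=o_P(\sigma)$ uniformly over $S$. For soft-thresholding, $|g(Z_j)-Z_j|=\tau$ for all $j\in S$ with probability tending to one. The triangle inequality gives both statements. □

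## References

[1] Ball, K. (1997). An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1–58. Cambridge University Press.

[2] Breiman, L. (1995). Better subset regression using the nonnegative garrote. Technometrics **37**, 373–384.

[3] Bühlmann, P. (2006). Boosting for high-dimensional linear models. Ann. Statist. **34**, 559–583.

[4] Bühlmann, P. and Yu, B. (2005). Boosting, model selection, Lasso and nonnegative garrote. Preprint.

[5] Bühlmann, P. and Yu, B. (2006). Sparse boosting. J. Mach. Learn. Res. **7**, 1001–1024.

[6] Davidson, K.R. and Szarek, S.J. (2001). Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces* I, 317–366. North-Holland.

[7] Duan, J., Soussen, C., Brie, D., Idier, J. and Wang, Y.-P. (2012). On LARS/homotopy equivalence conditions for over-determined LASSO. IEEE Signal Process. Lett. **19**, 894–897.

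[8] Efron, B., Hastie, T., Johnstone, I. and Tibshirani, R. (2004). Least angle regression. Ann. Statist. **32**, 407–499.

[9] Freund, R.M., Grigas, P. and Mazumder, R. (2017). A new perspective on boosting in linear regression via subgradient optimization and relatives. Ann. Statist. **45**, 2328–2364.

[10] Friedman, J.H. (2001). Greedy function approximation: a gradient boosting machine. Ann. Statist. **29**, 1189–1232.

[11] Fu, V.R., Lu, B. and Tian, L. (2026). Stagewise adaptive boosting. arXiv:2611.18662.

[12] Hastie, T., Taylor, J., Tibshirani, R. and Walther, G. (2007). Forward stagewise regression and the monotone lasso. Electron. J. Statist. **1**, 1–29.

[13] Javanmard, A. and Montanari, A. (2018). Debiasing the Lasso: optimal sample size for Gaussian designs. Ann. Statist. **46**, 2593–2622.

[14] Luo, Y., Spindler, M. and Kück, J. (2016). High-dimensional L₂Boosting: rate of convergence. arXiv:1602.08927.

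[15] Mallat, S. and Zhang, Z. (1993). Matching pursuits with time-frequency dictionaries. IEEE Trans. Signal Process. **41**, 3397–3415.

[16] Ndaoud, M. (2020). Scaled minimax optimality in high-dimensional linear regression: a non-convex algorithmic regularization approach. arXiv:2008.12236.

[17] Su, W. and Candès, E. (2016). SLOPE is adaptive to unknown sparsity and asymptotically minimax. Ann. Statist. **44**, 1038–1068.

[18] Su, Y., Li, J. and Liu, Y. (2026). When does ℓ₂-boosting overfit benignly? High-dimensional risk asymptotics and the ℓ₁ implicit bias. arXiv:2605.06314.

[19] Tibshirani, R. (1996). Regression shrinkage and selection via the lasso. J. Roy. Statist. Soc. B **58**, 267–288.

[20] Tropp, J.A. and Gilbert, A.C. (2007). Signal recovery from random measurements via orthogonal matching pursuit. IEEE Trans. Inform. Theory **53**, 4655–4666.

[21] Vogt, M. (2018). On the differences between L₂-Boosting and the Lasso. arXiv:1812.05421.
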